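# NOTE ON THE EXACT COMPLEXITY OF NUCLEOLI AND LEAST CORES OF MIN-COST SPANNING TREE GAMES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove that computing the nucleolus, the nucleon or the per-capita nucleolus of a minimum cost spanning tree game is $\mathrm{FP}^{\mathrm{NP}}$-complete, already for any three fixed distinct positive rational edge lengths. For $n$ players and lengths in a fixed rational interval $[a,d]$ with $0<a<d$, a guess that ignores the graph estimates each payment in the nucleolus within $(d-a)(n+1)/4$. Improving the constant $1/4$ is $\Delta_2^p$-hard. For the nucleon and the per-capita nucleolus, the sharp constant is $1/2$. The corresponding least cores are easier unless $\Theta_2^p=\Delta_2^p$: for positive integer lengths given in unary, finding an element is $\Theta_2^p$-hard but needs only one round of NP-queries.

## 1. INTRODUCTION

A core allocation of a minimum cost spanning tree game can be read off from an optimal tree (Bird [1976], Granot and Huberman [1981]). Finer questions are intractable. Testing core membership is coNP-complete (Faigle *et al.* [1997]), and computing the nucleolus is NP-hard (Faigle *et al.* [1998]). Faigle, Kern and Paulusma [2000] proved NP-hardness for a whole family of least cores and deduced it for the associated nucleoli. In this note, we determine how far these lower bounds can be raised.

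A *minimum cost spanning tree game* (MCST-game) has a set $N$ of $n\ge2$ players, a supply node $s$, and a positive rational length on each edge of the complete graph on $N\cup\{s\}$. The cost $c(S)$ of $S\subseteq N$ is the length of a minimum spanning tree (MST) on $S\cup\{s\}$. We write $x(S)=\sum_{v\in S}x(v)$. An *allocation* is a vector $x\in\mathbb R^N$ with $x(N)=c(N)$. It lies in the *core* if $x(S)\le c(S)$ for all $S$.

We consider *priority functions* $f(S)=f(|S|,c(S))$ that are positive, rational and computable in polynomial time. The *excess* of a coalition $S\ne\emptyset,N$ is
$$e(S,x)=\frac{c(S)-x(S)}{f(S)}.$$
The *$f$-least core* consists of the allocations that maximize the smallest excess. The *$f$-nucleolus* lexicographically maximizes the non-decreasingly ordered vector of all excesses. As in Schmeidler [1969], it is a single point. Both lie in the core, since the core is non-empty. The *classical priorities* $f=1$, $f=c(S)$ and $f=|S|$ yield the *nucleolus*, the *nucleon* and the *per-capita nucleolus*.

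The classes $\Delta_2^p$ and $\mathrm{FP}^{\mathrm{NP}}$ contain the languages and the functions computable in polynomial time with an NP-oracle. For the subclass $\Theta_2^p\subseteq\Delta_2^p$, all queries must be asked in one round. We call a task *hard* for a class if every problem in the class can be solved in polynomial time with a *single* call to any procedure for the task (cf. Krentel [1988]). For the classical priorities we prove the following.

- Computing the $f$-nucleolus is $\mathrm{FP}^{\mathrm{NP}}$-complete for any three fixed lengths, *e.g.*, for the metric lengths $2,3,4$. With two lengths, the nucleolus ($f=1$) is computable in polynomial time.
- For lengths in a fixed interval, it is $\Delta_2^p$-hard to estimate a player's payment with an additive error that beats a trivial guess by a constant factor.
- For integer lengths in unary, finding an element of the $f$-least core is $\Theta_2^p$-hard and can be done with one round of NP-queries.

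By the last result, the first lower bound cannot be obtained through the least core unless $\Theta_2^p=\Delta_2^p$.

The closest earlier result is due to Greco *et al.* [2014]. They showed that an NP-oracle suffices for the nucleolus of compactly represented games, and that recognizing the nucleolus is $\Delta_2^p$-hard for weighted graph games, a different class, with weights in binary. For MCST-games, later work established NP-hardness for maximal shareable costs (Zou *et al.* [2023]) and for leximin core allocations (Gangam *et al.* [2024]). Dvořák *et al.* [2026] showed that core membership stays hard for 0/1 lengths on incomplete graphs. We know of no earlier bound beyond NP-hardness for the nucleoli of MCST-games.

Section 2 introduces the games used in the reductions, and Section 3 proves the lower bounds for a class of priorities that contains the classical ones. Section 4 gives the matching upper bounds. Section 5 treats the least core and closes with open problems.

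## 2. HUB GAMES

Fix rationals $0<a<b<d$, and put $\rho=b-a$ and $\gamma=(d-b)/\rho$. We call $f$ *regular* if there is an integer $M\geq 1$ such that

(**R1**) $f(i,ai)$ is non-decreasing in $i$;

(**R2**) $f(i,z)\le Mf(i,ai)$ whenever $ai\le z\le di$.

The functions $1$ and $|S|$ are regular with $M=1$. The functions $c(S)$, $c(S)|S|$ and $c(S)/|S|$ are regular with $M=\lceil d/a\rceil$. These are the five examples shown to be NP-hard by Faigle *et al.* [2000]. In Sections 2 and 3, $f$ is regular.

A *cluster graph* is a graph whose nodes are disjoint non-empty sets of players, called *clusters*. Some clusters are marked as *roots*. Let $V$ be the union of the clusters. The associated *hub game* has player set $N=V\cup\{h\}$ and the following lengths:

- $a$ on all edges inside a cluster and all edges at the *hub* $h$, including $hs$;
- $b$ between adjacent clusters, and between $s$ and the roots;
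- $d$ on all other edges.

The hub takes the role of the Steiner node of Faigle *et al.* [1997]. Groups of players will stand in for weights, a device also found in Gangam *et al.* [2024].

We have $c(S)=a|S|$ whenever $h\in S$. For an allocation $x$, define the *surcharge* $y(v)=(x(v)-a)/\rho$ of $v\in V$ and the *slack* $\sigma(S)=(c(S)-x(S))/\rho$. Then
$$x(h)=a-\rho\,y(V),\qquad \sigma(S)=y(V\setminus S)\quad\text{if }h\in S.\tag{2.1}$$

The *weight* of a cluster $C$ is $w(C)=y(C)-1$. For a set $P$ of clusters, let $w(P)$ be its total weight and $u(P)$ the number of root-free components of the subgraph induced by $P$. If $S\subseteq V$ meets exactly the clusters in $P$, Kruskal's algorithm gives $c(S)=a|S|+\rho(|P|+\gamma u(P))$. Hence, for $y\ge0$,
$$\sigma(S)\ge\gamma u(P)-w(P),\tag{2.2}$$
with equality if $S$ is a union of clusters. Every core allocation therefore satisfies
$$y\ge0,\qquad w(P)\le\gamma u(P)\quad\text{for all }P.\tag{2.3}$$

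Every $P$ can be partitioned into connected *pieces* with at most one root each, such that $u$ is additive over the pieces. Indeed, keep the root-free components, and split the others along a spanning forest grown from their roots.

Put $\varphi=f(n-1,a(n-1))$. By regularity, all coalitions $S\neq\emptyset,N$ have $f(S)\le M\varphi$. Those containing $h$ have $f(S)\le\varphi$, and $f(N\setminus\{v\})=\varphi$ for $v\in V$.

The $f$-nucleolus is unique, so it is invariant under length-preserving permutations of the players. Its surcharge thus has a constant value $t(C)$ on each cluster $C$. The next lemma is an analogue of the bottleneck property of max-min fair rates (see Bertsekas and Gallager [1992]).

**Lemma 2.1.** *Let $x$ be the $f$-nucleolus of a hub game.*

*(i) Each $v\in V$ lies in a coalition $S\subseteq V$ such that $y\le y(v)$ on $S$ and $\sigma(S)\le y(v)f(S)/\varphi$.*

*(ii) Each cluster $C$ lies in a connected set $P$ of clusters with at most one root such that $t\le t(C)$ on $P$ and $w(P)\ge\gamma u(P)-Mt(C)$.*

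**Proof:** Let $U=\{v'\in V: y(v')>y(v)\}$. Raise $y(v)$ by a small amount, lower $y$ by the same amount at each member of $U$, and let the hub balance the total. The excess $e_0=\rho y(v)/\varphi$ of $N\setminus\{v\}$ increases. Since $x$ is lexicographically optimal, some coalition $S$ with $e(S,x)\le e_0$ must lose excess.

A losing coalition that contains $h$ misses a member of $U$, so its excess exceeds $e_0$ by (2.1). Hence $S\subseteq V$. Such a coalition loses only if it contains $v$ and avoids $U$. This proves (i).

For (ii), apply (i) to some $v\in C$ and split the set of clusters meeting $S$ into pieces. By (2.2), the values of $\gamma u-w$ on the pieces sum to at most $Mt(C)$. By (2.3), each value is non-negative. Take the piece containing $C$. $\diamond$

## 3. THE $f$-NUCLEOLUS OF STAGED GRAPHS

Consider a CNF formula in variables $\zeta_1,\dots,\zeta_m$. Its *answer* is the lexicographically largest satisfying assignment, or the zero vector if there is none. Krentel [1988] proved that computing the answer is $\mathrm{FP}^{\mathrm{NP}}$-complete and that deciding its last bit is $\Delta_2^p$-complete.

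We form the usual graph $\Gamma$. Each variable gives two adjacent vertices, one per literal. Each clause gives a clique with one vertex per occurrence of a literal, and this vertex is joined to the vertex of the opposite literal. Let $q$ be the number of variables plus the number of clauses. Independent sets have at most $q$ vertices, and those of size $q$ encode exactly the satisfying assignments.

Number the vertices $1,\dots,k$ so that vertex $j$ is the literal $\neg\zeta_j$ for $j\le m$. Define $Z\subseteq\{1,\dots,m\}$ recursively by
$$j\in Z\iff A_j:=\{i\in Z:i<j\}\cup\{j+1,\dots,k\}\text{ contains no independent set of size }q.$$
Thus $j\notin Z$ means that some satisfying assignment sets $\zeta_j$, and all $\zeta_i$ with $i<j$ and $i\notin Z$, to $1$. By induction, $Z$ is the set of zero positions of the answer.

Choose an integer $J\ge\max\{3k,2/\gamma\}$, polynomially bounded in $k$, and put $D=2J^2+1$. We build a *staged graph* with *prizes* $\pi$ on its nodes. For each *stage* $j=1,\dots,m$ and each $r=1,\dots,J$, it contains

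- a *register* $X_{j,r}$;
- a *stopper* of prize $-2J$, adjacent to $X_{j,r}$;
- a *guardian* of prize $-2qJ-1$, adjacent to $X_{j,r}$;
- two *blocks* belonging to this guardian, numbered $\beta=1,2$.

Block $\beta$ has an *edge node* of prize $2J$ for each edge of $\Gamma$, and a *vertex node* for each vertex $i\ne j$ of $\Gamma$. The vertex node of $i$ is adjacent to the guardian and to the edge nodes of its block that represent edges at $i$. If $i<j$, it is also adjacent to $X_{i,\beta}$.

Edge nodes and registers are called *elements*. A vertex node adjacent to $\ell$ elements has prize $J-2J\ell$. Together with these elements it forms a *star*.

Finally, there are *output* nodes of prize $-D$, each adjacent to all registers of stage $m$. Their number is fixed below. The *roots* are the stoppers, the guardians and the outputs. A single guardian with one block is modeled on the cover graphs of Faigle *et al.* [1997]. The registers are added to pass the result of each test on to the later tests.

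For $j\in Z\cup\{0\}$, extend $\pi$ to a function $\pi_j$ by giving each register $X$ of stage $i$ the prize
$$\pi_j(X)=\begin{cases}2J&\text{if }i\le j,\ i\in Z,\\ 1&\text{if }i\le j,\ i\notin Z,\\ 0&\text{if }i>j.\end{cases}$$
A star is *rich* if all its elements have prize $2J$. A rich star has total prize $J$.

**Lemma 3.1.** *A connected root-free set $Q$ of nodes with $\pi_j(Q)>0$ is a single element or a rich star.*

**Proof:** Elements are pairwise non-adjacent, so we may assume that $Q$ has $r\ge1$ vertex nodes. Let $B$ be the set of all elements adjacent to them. It includes the elements of $Q$. The vertex nodes of $Q$ and the set $B$ induce a connected graph, which has at least $r+|B|-1$ edges. So the vertex nodes have total prize at most $J(2-r)-2J|B|$.

A member of $B$ contributes at most $2J$ to $\pi_j(Q)$. It contributes at most $1$ unless it lies in $Q$ and has prize $2J$. Hence $\pi_j(Q)>0$ forces $Q$ to be a rich star. $\diamond$

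**Lemma 3.2.** *Let $j\in Z\cup\{0\}$, and let $Q$ be a connected set of nodes with exactly one root. If $j\ge1$, assume that $Q$ contains a register of stage $j$. Then $\pi_j(Q)\le-1$, unless $j\ge1$ and $Q$ consists of a register of stage $j$ and its stopper.*

**Proof:** Suppose the root is an output. All neighbors of the registers of stage $m$ are roots, so the rest of $Q$ consists of such registers. Hence $\pi_j(Q)\le-D+2J^2=-1$.

Suppose the root is a stopper. If $Q$ has a vertex node, then the rest of $Q$ is connected, and Lemma 3.1 gives $\pi_j(Q)\le-2J+J$. Otherwise $Q$ contains at most the stopper and its register. Then $\pi_j(Q)=-2J$ if $j=0$, and we are in the exceptional case if $j\ge1$.

Now let the root be a guardian $g$ of stage $i$, with register $X$. Every component of $Q\setminus\{g\}$ contains $X$ or a vertex node from a block of $g$. By Lemma 3.1, a component containing $X$ has prize at most $\pi_j(X)$. All other components of positive prize are rich stars centered in the blocks of $g$. Let $\ell$ be their number. Those of one block are disjoint, so they represent an independent set of $\Gamma$. Thus $\ell\le2q$ and
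$$\pi_j(Q)\le-2qJ-1+\pi_j(X)+\ell J.$$

If $i>j$, then $\pi_j(X)=0$ and we are done. If $i\le j$ and $i\in Z$, the two independent sets lie in $A_i$. Then $\ell\le2q-2$, and we are done again.

In the remaining case, $i<j$ and $\pi_j(X)=1$. We may assume $\ell=2q$, so both independent sets are maximum. Any further vertex node of the two blocks is then adjacent to one of the $2q$ stars, and hence is not in $Q$. These stars contain only registers of stages below $i$. So the register of stage $j$ in $Q$ lies in a component containing $X$. This component is neither a single element nor a rich star. Its prize is at most $0$, whence $\pi_j(Q)\le-1$. $\diamond$

We now turn the staged graph into a cluster graph. Let $\nu$ be one more than the number of non-output nodes, and put
$$\Xi=(4m+3)J,\qquad L=12q\nu M\Xi,\qquad K=DL,\qquad \lambda=\frac{2M\Xi}{L}=\frac1{6q\nu}.$$

- A register of stage $j$ becomes $L$ pairwise non-adjacent clusters of $K-4jJ$ players each.
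- An output becomes a cluster with one player.
- Any other node $p$ becomes one cluster of $(D+\pi(p))L$ players. Note that $|\pi(p)|\le D/2$.

Clusters inherit adjacency and root status from their nodes. If $n_0$ counts the non-output players, including the hub, we use $Jn_0$ outputs. The resulting hub game has polynomial size.

Let $x$ be its $f$-nucleolus. By symmetry, all players of a node $p$ have the same surcharge, which we write as $t(p)=(K+\xi(p))/K^2$. Let $W(p)$ be $D$ times the total weight of the clusters of $p$. Substitution gives
$$W(p)=\begin{cases}(1-4jJ/K)\,\xi(p)-4jJ&\text{for a register of stage }j,\\ \pi(p)+(1+\xi(p)/K)/L&\text{for an output},\\ \pi(p)+(1+\pi(p)/D)\,\xi(p)/L&\text{otherwise.}\end{cases}\tag{3.1}$$
If $\xi(p)\le\Xi$, it follows that
$$DMt(p)\le\lambda,\qquad\text{and}\qquad W(p)\le\pi(p)+\lambda\ \text{ unless $p$ is a register}.\tag{3.2}$$

One may think of $\xi$ as time. While it runs from $0$ to $\Xi$, the registers turn positive stage by stage, and all other weights hardly move.

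**Lemma 3.3.** *Let $X$ be a register of stage $j$. If $j\in Z$, then $2J-2\lambda\le W(X)\le2J$. If $j\notin Z$, then $W(X)\le1+4q\lambda$.*

**Proof:** We first establish three claims.

*Claim (1): Let $j\in Z\cup\{0\}$, and let $p$ be a node with $\xi(p)\le(4j+3)J$. If $j\ge1$, assume that $p$ is a register of stage $j$ and that $W\le\pi_j+4q\lambda$ on all registers of stages up to $j$. Then $j\ge1$ and $W(p)\ge2J-2\lambda$.*

Apply Lemma 2.1(ii) to a cluster of $p$. We obtain a set $P$ with
$$Dw(P)\ge\gamma Du(P)-\lambda.\tag{3.3}$$
The set $Q$ of nodes represented in $P$ is connected and has at most one root, so $|Q|\le\nu$. Moreover, $\xi\le(4j+3)J$ on $Q$.

A register $X\in Q$ contributes at most $\max\{0,W(X)\}$ to $Dw(P)$, since its clusters have equal weights. By (3.1), this maximum is $0$ for stages above $j$. With (3.2) and the assumption, we get
$$Dw(P)\le\pi_j(Q)+4q\lambda\nu=\pi_j(Q)+\tfrac23.$$

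If $Q$ had no root, Lemma 3.1 would give $Dw(P)\le2J+\frac23$. This contradicts (3.3), because $\gamma D\ge4J$. So $Q$ has a root, and $\pi_j(Q)\ge-\lambda-\frac23>-1$. By Lemma 3.2, $j\ge1$ and $Q$ consists of $p$ and its stopper. By (3.2) and (3.3), the clusters of $p$ in $P$ contribute at least $2J-2\lambda$ to $Dw(P)$. Hence $W(p)\ge2J-2\lambda$.

*Claim (2): $W(p)\ge\pi(p)$ whenever $p$ is not a register.*

Claim (1) with $j=0$ shows that $\xi>3J$ at every node. Now use (3.1).

*Claim (3): A register $X$ of stage $j$ has $W(X)\le2J$ and $\xi(X)\le(4j+3)J$.*

The first bound follows from Claim (2) and from (2.3), applied to the clusters of $X$ and its stopper. The second then follows from (3.1), since $K\ge4m\Xi$.

We now use induction on $j$. If $j\in Z$, then Claim (3) and the induction hypothesis supply the assumptions of Claim (1), which gives the lower bound.

If $j\notin Z$, choose an independent set $I\subseteq A_j$ of size $q$. Take $X$, its guardian, and the stars of the vertices of $I$ in both blocks of that guardian. These $2q$ stars are disjoint. By Claim (2) and induction, each has $W$-value at least $J-2\lambda$. The clusters of all these nodes form a connected set with a root, so (2.3) yields
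$$0\ge W(X)-2qJ-1+2q(J-2\lambda).$$
This is the asserted upper bound. $\diamond$

Since $1+4q\lambda\le2<2J-2\lambda$, the set $Z$ can be read off from $x$. We have proved our first main result.

**Theorem 3.1.** *For fixed rationals $0<a<b<d$ and regular $f$, computing the $f$-nucleolus of MCST-games with lengths in $\{a,b,d\}$ is $\mathrm{FP}^{\mathrm{NP}}$-hard.*

The outputs amplify the last bit of the answer. Put $\tau=1$ if $f=|S|$ or $f=c(S)$, and $\tau=1/(M+1)$ for any other regular $f$. In particular, $\tau=1/2$ for $f=1$.

**Theorem 3.2.** *In the setting of Theorem 3.1, fix $0<\eta<\tau/2$. It is $\Delta_2^p$-hard to estimate the payment of a given player in the $f$-nucleolus with additive error at most $(\tau/2-\eta)(b-a)n$.*

**Proof:** By symmetry, all outputs have the same surcharge $t$. By (2.3), we have $0\le t\le1$ and $y\le1+\gamma$ on $V$. Note also that $n_0\le n/J$.

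Let $m\in Z$. Applying (2.3) to one output and all registers of stage $m$ gives
$$D(t-1)+J(2J-2\lambda)\le0.$$
Hence $t\le2/D\le1/J$, and
$$y(V)\le(2+\gamma)\,n/J.\tag{3.4}$$

Let $m\notin Z$. Apply Lemma 2.1(i) to an output, and let $r\ge1$ be the number of outputs in the resulting coalition $S$. Split the set of clusters meeting $S$ into pieces. In a piece rooted at an output, all other clusters belong to registers of stage $m$. By Lemma 3.3, these $r$ pieces have total weight at most $r(t-1)+2J/D$. On the other pieces, $\gamma u-w\ge0$. So (2.2) gives
$$r(1-t)-1/J\le\sigma(S)\le t\,f(S)/\varphi.$$
Since $f(S)\le M\varphi$, we obtain $t\ge1/(M+1)-1/J$. For $f=|S|$ and $f=c(S)$, we also have
$$\frac{f(S)}\varphi\le\frac{M|S|}{n-1}\le\frac{M(r+n_0)}{Jn_0}\le\frac{2Mr}J,$$
and therefore $t\ge1-(2M+1)/J$. In all cases,
$$y(V)\ge tn-n_0\ge\bigl(\tau-(2M+2)/J\bigr)\,n.\tag{3.5}$$

Choose $J$ larger than $(2M+4+\gamma)/(2\eta)$ as well. By (2.1), (3.4) and (3.5), the possible values of $x(h)$ in the two cases are more than $(\tau-2\eta)\rho n$ apart. An estimate of the stated accuracy thus decides whether $m\in Z$. $\diamond$

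**Remark 3.1** Here $c(N)=an$, so the permitted error is a constant fraction of the total cost. The hub receives a subsidy, which the core of an MCST-game allows. The same proof shows that the payment of an output, which lies in $[a,b]$, is $\Delta_2^p$-hard to estimate within $(\tau/2-\eta)(b-a)$.

## 4. MATCHING UPPER BOUNDS

We show that the complexity class in Theorem 3.1 cannot be raised. For the classical priorities, the constant in Theorem 3.2 gives a sharp threshold. For $f=1$, the number of lengths cannot be lowered unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.1.** *The problem in Theorem 3.1 is $\mathrm{FP}^{\mathrm{NP}}$-complete.*

**Proof:** Membership follows from the standard sequence of linear programs (cf. Maschler *et al.* [1979], Greco *et al.* [2014]). Maintain a linearly independent family $\mathcal F$ of coalitions whose total payments in the $f$-nucleolus are known, starting with $\{N\}$. Maximize $\epsilon$ subject to these equations and
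$$x(S)\le c(S)-\epsilon f(S)\quad\text{for all $S$ outside the linear span of }\mathcal F.$$
The equations fix the excesses inside the span, so the $f$-nucleolus is optimal for this program.

An NP-oracle finds violated constraints. The ellipsoid method therefore gives the optimal value and a basic optimal dual solution (Grötschel *et al.* [1988]). A constraint with a positive multiplier is tight at the $f$-nucleolus, and we add its coalition to $\mathcal F$. After $n-1$ rounds, $x$ is determined.

Each new payment is a linear combination of $O(n)$ costs and earlier payments, with coefficients of polynomial size. So the common denominator grows by only polynomially many bits per round. $\diamond$

**Theorem 4.2.** *Fix rationals $0<a<d$ and $0<\eta<1/4$. Consider MCST-games with lengths in $[a,d]$ and the task of estimating the payment of a given player.*

*(i) For the nucleolus, an estimate depending only on $a,d,n$ has error at most $(d-a)(n+1)/4$. Achieving error $(\frac14-\eta)(d-a)n$ is $\Delta_2^p$-hard.*

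*(ii) For the nucleon and the per-capita nucleolus, such an estimate has error at most $(d-a)n/2$. Achieving error $(\frac12-\eta)(d-a)n$ is $\Delta_2^p$-hard.*

**Proof:** For hardness, apply Theorem 3.2 with $\eta/2$ in place of $\eta$ and with $b$ close enough to $d$.

In a core allocation, each payment is at most $d$, and hence at least $an-(n-1)d$. The midpoint of this interval proves (ii).

Now let $x$ be the nucleolus, and let $T$ be an MST rooted at $s$. For a player $v$, let $l_v$ be the length of the edge to its parent, and let $T_v$ consist of $v$ and its descendants. Put
$$z(v)=x(T_v)-\sum_{v'\in T_v}l_{v'}.$$
The core constraints of $N\setminus T_v$ and $T_v$ give $0\le z(v)\le d-a$.

Suppose a leaf $v$ with parent $p\in N$ has $z(v)>(d-a)/2$. Then $e(\{v\},x)<(d-a)/2$. Every $S$ containing $p$ but not $v$ has $c(S\cup\{v\})\le c(S)+l_v$, and hence $e(S,x)\ge z(v)$. Shifting a small payment from $v$ to $p$ would improve the excess vector, a contradiction.

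Thus $z(v)\le(d-a)|T_v|/2$ for every child $v$ of a player $p$, whether or not $v$ is a leaf. Summing over these children,
$$d\ \ge\ x(p)=l_p+z(p)-\sum_vz(v)\ \ge\ a-\frac{(d-a)(n-1)}2 .$$
The midpoint of this interval proves (i). $\diamond$

Games with two lengths are, up to normalization, the information graph games of Kuipers [1993], who described their core by linearly many constraints. The next observation combines such a description with the characterization sets of Granot *et al.* [1998]. We include a proof for completeness.

**Proposition 4.1.** *The nucleolus of MCST-games with two lengths $a<b$ is computable in polynomial time.*

**Proof:** Let $G$ be the graph on $N\cup\{s\}$ formed by the edges of length $a$. Define $y$ on $N$ and $\sigma$ by the formulas of Section 2, and put $y(s)=1$. Then $\sigma(S)$ is the sum of $1-y(X)$ over the components $X$ of $G[S\cup\{s\}]$.

Let $\mathcal B$ consist of the sets $C\setminus\{s\}$, where $C$ is a component of $G$ or of some $G-v$. Suppose an allocation satisfies the core constraints of $\mathcal B$. As $\sigma(N)=0$, every component $C$ of $G$ has $y(C)=1$.

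Let $X\subseteq C$ be connected. For $v\in C\setminus X$, let $C_v$ be the component of $G-v$ containing $X$. The set $C\setminus C_v$ consists of the vertices of $C$ that reach $X$ only through $v$. Any two such sets are nested or disjoint, so the maximal ones partition $C\setminus X$. Summing over these gives
$$1-y(X)=\sum_v\bigl(1-y(C_v)\bigr).$$
Hence every coalition has non-negative slack and lies in the linear span of members of $\mathcal B$ whose slacks do not exceed its own.

In the programs of Theorem 4.1, we may therefore add the core constraints of $\mathcal B$ and drop all coalitions outside $\mathcal B$. The programs then have polynomial size. $\diamond$

## 5. THE $f$-LEAST CORE

Fix an MST $T$ of an arbitrary MCST-game. A *part* is a non-empty set $R\subsetneq N$ that is connected in $T$. Granot and Huberman [1984] showed that the complements of parts suffice for the core and the nucleolus. We need the following form of this fact.

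**Lemma 5.1.** *If $R\subsetneq N$ induces the components $R_1,\dots,R_r$ in $T$, then*
$$\sum_i\bigl(c(N\setminus R_i)-c(N)\bigr)\le c(N\setminus R)-c(N).$$

**Proof:** Let $G_\theta$ be the graph of edges of length at most $\theta$, and let $\kappa$ count components. Then $c(S)=\int_0^\infty(\kappa(G_\theta[S\cup\{s\}])-1)\,\mathrm d\theta$. So it suffices to prove, for each component $G$ of each $G_\theta$, that
$$\sum_i\bigl(\kappa(G-R_i)-1\bigr)\le\kappa(G-R)-1.$$
The tree $T$ induces a spanning tree of $G$. Replace each $R_i$ by its intersection with $G$, and discard the empty ones. If at most one remains, equality holds.

Otherwise, let $F_i$ be the space of real functions on $G-R_i$ that are constant on components, taken modulo constant functions. Define $F$ in the same way for $G-R$. We show that the map $\bigoplus_iF_i\to F$ given by summing restrictions is injective.

Suppose $\sum_i\phi_i$ is constant on $G-R$. Let $B_i$ be the set of tree neighbors of $R_i$ in $G-R_i$. It is disjoint from $R$. Each $\phi_j$ with $j\ne i$ is constant on the connected set $R_i\cup B_i$, so $\phi_i$ is constant on $B_i$. Every component of $G-R_i$ meets $B_i$, so $\phi_i$ is constant. Comparing dimensions gives the inequality. $\diamond$

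**Theorem 5.1.** *Let $f(S)=f_0+f_1|S|+f_2c(S)$ with fixed non-negative integers $f_0,f_1,f_2$, not all zero. For MCST-games with positive integer lengths in unary, an element of the $f$-least core can be computed in polynomial time with one round of NP-queries.*

**Proof:** For a part $R$, put $\mu(R)=c(N)-c(N\setminus R)$ and $\psi(R)=f(N\setminus R)$. Extend $\mu$ and $\psi$ additively to families of parts. For an allocation $x$, the condition $e(N\setminus R,x)\ge\epsilon$ reads
$$x(R)\ge\mu(R)+\epsilon\psi(R).\tag{5.1}$$
From now on, let
$$\epsilon=\min\Bigl\{\frac{c(N)-\mu(\mathcal P)}{\psi(\mathcal P)}:\ \mathcal P\text{ is a partition of $N$ into parts}\Bigr\}.$$
Summing the conditions over a minimizing partition shows that no allocation has all excesses above $\epsilon$. In particular, $\epsilon\ge0$. Also $f_2\epsilon\le1$, because the numerator is at most $\sum_{R\in\mathcal P}c(N\setminus R)$.

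We construct an allocation attaining $\epsilon$ from the leaves upward, in the manner of Demange [2004]. Let $Y(v)$ be the maximum of $\mu(\mathcal P)+\epsilon\psi(\mathcal P)$ over the partitions $\mathcal P$ of $T_v$ into parts. Let $x$ be the unique vector with $x(T_v)=Y(v)$ for all $v\in N$.

If $R$ is a part with top vertex $v$, then $T_v\setminus R$ is a disjoint union of sets $T_{v'}$. Hence $Y(v)\ge\mu(R)+\epsilon\psi(R)+\sum_{v'}Y(v')$, which is (5.1). Summing (5.1) over a minimizing partition gives $x(N)\ge c(N)$. The optimal partitions for the children of $s$ together partition $N$, so also $x(N)\le c(N)$.

Now let $S\ne\emptyset,N$. Let $R_1,\dots,R_r$ be the components of $N\setminus S$ in $T$, and put $S_i=N\setminus R_i$. By (5.1), Lemma 5.1 and $|S_i|\ge|S|$,
$$\begin{aligned}x(S)&=\sum_ix(S_i)-(r-1)c(N)\\&\le(1-f_2\epsilon)\bigl(c(S)+(r-1)c(N)\bigr)-\epsilon(f_0+f_1|S|)-(r-1)c(N)\\&\le c(S)-\epsilon f(S).\end{aligned}$$
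Thus $x$ lies in the $f$-least core.

The totals $\mu(\mathcal P)$ and $\psi(\mathcal P)$ are polynomially bounded integers. For $N$ and each $T_v$, and for each possible pair of totals, ask whether some partition into parts has these totals. These are polynomially many non-adaptive NP-queries, and their answers determine $\epsilon$ and all $Y(v)$. $\diamond$

**Theorem 5.2.** *For fixed rationals $0<a<b<d$ and regular $f$, computing an element of the $f$-least core of MCST-games with lengths in $\{a,b,d\}$ is $\Theta_2^p$-hard.*

**Proof:** Deciding whether the independence number $\alpha$ of a graph is odd is $\Theta_2^p$-complete (Wagner [1987], [1990]). Given a graph with $k$ vertices, form one block with an edge node of prize $2$ for each edge and a vertex node of prize $1-2\deg(i)$ for each vertex $i$. Join all vertex nodes and one register $X$ to a single root of prize $-(k+1)$. Let $\nu$ be the number of nodes.

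Take an integer $D\ge4k$ with $\gamma D\ge k+2$, and put $L=8M\nu(k+1)$ and $K=DL$. Form the hub game as in Section 3, treating $X$ as a register of stage $0$. For a uniform surcharge $(K+\xi)/K^2$, formula (3.1) applies and gives $W(X)=\xi$. Let $t_-$ and $t_+$ be the surcharges belonging to
$$\xi_\pm=k+1-\alpha\pm\tfrac12.$$
We show that every element of the $f$-least core has $t_-\le\min_{v\in V}y(v)<t_+$. This determines $\alpha$.

If $y\ge t_+$ on $V$, then the root, $X$ and $\alpha$ disjoint stars have total weight at least $1/(2D)$. This contradicts (2.3).

Now consider $y\equiv t_-$. On the nodes other than $X$, the differences $W-\pi$ are non-negative and sum to at most $\frac14$. The proof of Lemma 3.1 applies with $J=1$. So a connected set $P$ of clusters containing the root has
$$Dw(P)\le-(k+1)+\xi_-+\alpha+\tfrac14=-\tfrac14,$$
and a connected root-free set has $Dw(P)\le k+\frac54\le\gamma D-\frac14$.

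By (2.2), $\sigma(S)\ge1/(4D)\ge Mt_-$ for all non-empty $S\subseteq V$. With (2.1), all excesses of this allocation are at least $\rho t_-/\varphi$. The same then holds in the $f$-least core, where the coalitions $N\setminus\{v\}$ give $y\ge t_-$. $\diamond$

**Corollary 5.1.** *Let $f$ be a classical priority, and consider MCST-games with lengths in $\{2,3,4\}$. Finding an element of the $f$-least core is $\Theta_2^p$-hard. Unless $\Theta_2^p=\Delta_2^p$, it is not $\Delta_2^p$-hard, and the $f$-nucleolus cannot be obtained in polynomial time from one round of calls to an arbitrary procedure for it.*

**Proof:** The first assertion is Theorem 5.2. By Theorem 5.1, one round of such calls can be answered with one round of NP-queries. The rest follows from Theorem 3.1. $\diamond$

Three questions are not settled here. Proposition 4.1 concerns $f=1$ only, and we do not know the complexity of the nucleon or the per-capita nucleolus with two lengths. The priorities $1/|S|$ and $e^{-|S|}$ raised by Faigle *et al.* [2000] violate (**R1**), so our method does not decide whether their nucleoli are $\mathrm{FP}^{\mathrm{NP}}$-hard. Finally, one may ask for the analogue of Theorem 4.2 for monotone MCST-games, where no player can be subsidized.
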